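\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}

\title{Recovering the Lagrangian from the least action\\
in the fractional calculus of variations\\
with Caputo derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a functional with left and right Caputo derivatives is integrated over an interior subinterval, its infimum is a function of the values prescribed outside that subinterval. We consider scalar problems with orders in $(0,1)$ and locally bounded Carath\'eodory Lagrangians that are uniformly superlinear in the two derivatives. We prove that the infimum, known for data supported in one arbitrarily small window on each side, determines both orders. With one exception, it also determines the convex envelope of the Lagrangian in the derivatives of highest order, up to a translation of the unknown and an additive function of the independent variable. This condition for two Lagrangians to have the same infimum is also sufficient if the orders are distinct, or if the Lagrangians are convex in the derivatives. The exception is the case of equal orders and an envelope that does not depend on the unknown itself. There we construct an infinite-dimensional family of inequivalent Lagrangians with the same infimum.
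\end{abstract}

\begin{center}
\textbf{Mathematics Subject Classification 2020:} 49N45, 26A33, 49J45.
\end{center}

\section{Introduction}

A derivative of fractional order depends on all the values of a function between the point of evaluation and a fixed terminal. For this reason such derivatives are used to model systems with memory. Riewe \cite{Riewe} placed them in variational principles in order to describe nonconservative forces. The resulting calculus of variations now includes Euler--Lagrange equations \cite{Agrawal}, existence theorems \cite{BOT,FS} and, for the Riesz gradient, relaxation formulas \cite{KS}.

Atanackovi\'c, Konjik and Pilipovi\'c \cite{AKP} separated the interval of integration from the interval on which the derivative is formed. Almeida and Torres \cite{AT} did so with both Caputo derivatives, and studied
\begin{equation}\label{J}
J^*(y)=\int_A^B L\bigl(x,y(x),{}_a^CD_x^\alpha y(x),{}_x^CD_b^\beta y(x)\bigr)\,dx .
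\end{equation}
We take $a<A<B<b$ and $0<\alpha,\beta<1$, and call the values of $y$ outside $[A,B]$ the \emph{memory}. Fixing the memory and minimizing over the remaining values gives a function $S_L$ of the memory, the \emph{least action}. The necessary conditions in \cite{AT} contain two equations posed outside $[A,B]$. Formally, their left-hand sides are the gradient of $S_L$.

We ask how much of the Lagrangian can be read from $S_L$. For ordinary derivatives the least action depends on the two numbers $y(A)$ and $y(B)$ only, and says little about $L$. For fractional derivatives the answer is very different. Suppose that $L$ is a locally bounded Carath\'eodory function, superlinear in the two derivatives uniformly in $x$ and $y$. Let $L^c$ be its convex envelope in the derivative of higher order, or in both derivatives if $\alpha=\beta$. Suppose that $S_L$ is known for memories supported in two small windows, one on each side of $[A,B]$. We prove the following.
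\begin{enumerate}
\item $S_L$ determines $\alpha$ and $\beta$. It determines $L^c$, up to a substitution $y\mapsto y+k(x)$ and an additive function of $x$, unless $\alpha=\beta$ and $L^c$ is independent of $y$ (Theorem~\ref{main}).
\item If $\alpha\ne\beta$, then $S_L$ contains exactly this information and no more (Theorem~\ref{iff}).
\item In the excluded case uniqueness fails, even for positive definite quadratic Lagrangians (Theorem~\ref{exc}).
\end{enumerate}
We assume no differentiability, no convexity and no upper growth rate, and minimizers need not exist. If $\alpha=\beta$ and $L$ is not convex in the derivatives, we do not decide how much $S_L$ contains beyond $L^c$.

The closest earlier work concerns the fractional Calder\'on problem. Ghosh, Salo and Uhlmann \cite{GSU} recovered a potential from exterior measurements. Later papers treat directionally antilocal operators \cite{CGR} and nonlinear terms of lower order \cite{LL,LO}. For nonlinear principal parts, the results known to us recover coefficients in a nonlinearity of prescribed form. They use a monotonicity assumption \cite{KRZ}, analyticity \cite{KLZ}, or an expansion for small data \cite{FL}. For local quasilinear equations in dimension at least three, Lin \cite{Lin} recovers the nonlinearity, up to gauge, along small solutions. Kar, Railo and Zimmermann \cite{KRZ} ask whether nonlocality permits stronger results for fully nonlinear equations. Our theorems show that it does for \eqref{J}: the unknown is a general function of four variables, and it is recovered for all values of its arguments. They do not contain the cited results, since our problem is one-dimensional and has no energy outside $[A,B]$.

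From this literature we take the principle that exterior data generate a dense set of interior functions \cite{DSV,Bucur,GSU}. We combine it with Legendre duality, a study of null Lagrangians, and needle variations, instead of linearizing an equation.

Section~\ref{sec2} fixes the notation and collects the facts that we need. The theorems are proved in Section~\ref{sec3}, which ends with a version for the left derivative alone.

\section{Preliminaries}\label{sec2}

\subsection{Facts from fractional calculus}

Our references are \cite{KST,SKM}. Put $\Omega=(A,B)$. Integrals without limits are taken over $\Omega$. For $0<\gamma\le1$ let
\[
I_+^\gamma u(x)=\frac1{\Gamma(\gamma)}\int_A^x(x-t)^{\gamma-1}u(t)\,dt,\qquad
I_-^\gamma u(x)=\frac1{\Gamma(\gamma)}\int_x^B(t-x)^{\gamma-1}u(t)\,dt .
\]
These operators are injective and adjoint to each other. They map $L^\infty$ boundedly into the H\"older space of exponent $\gamma$.

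Let $\gamma<1$ and $c_\gamma=\gamma/\Gamma(1-\gamma)$. We have $I_\pm^\gamma I_\pm^{1-\gamma}=I_\pm^1$. Suppose that $F$ is H\"older continuous with an exponent larger than $\gamma$, vanishes at $A$ (upper sign) or at $B$ (lower sign), and is extended by zero. Marchaud's formula \cite[\S13]{SKM} states that
\begin{equation}\label{marchaud}
F=I_\pm^\gamma u,\qquad u(x)=c_\gamma\int_0^\infty\frac{F(x)-F(x\mp\tau)}{\tau^{1+\gamma}}\,d\tau .
\end{equation}
For smooth $\chi$ and $F=I_+^\alpha u$ it gives the product rule
\begin{equation}\label{product}
\chi F=I_+^\alpha(\chi u+R_\chi F),\qquad
R_\chi F(x)=c_\alpha\int_A^x\frac{\chi(x)-\chi(t)}{(x-t)^{1+\alpha}}F(t)\,dt,
\end{equation}
first for $u\in C_c^\infty(\Omega)$ and then, by density, for $u\in L^2$. The operator $R_\chi$ is bounded on $L^2$ and on $L^\infty$. For $\chi\in C_c^\infty(\Omega)$ we also have
\begin{equation}\label{osc}
n^\gamma I_\pm^\gamma(\chi\cos nx)=\chi(x)\cos(nx\mp\pi\gamma/2)+o(1)
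\end{equation}
uniformly as $n\to\infty$. This follows by Fourier inversion, because the symbol $(\pm i\eta)^{-\gamma}$ is locally integrable and $\widehat\chi$ decreases rapidly.

\begin{definition}
The space of variations is $V=I_+^\alpha(L^\infty)\cap I_-^\beta(L^\infty)$. For $h=I_+^\alpha u=I_-^\beta v$ we write
\[
D_+h=u,\qquad D_-h=v,\qquad Dh=(u,v),\qquad Th=(h,u,v).
\]
\end{definition}

Every $h\in V$ is continuous and vanishes at $A$ and $B$. We extend it by zero. Note that $C_c^\infty(\Omega)\subset V$.

\begin{lemma}\label{compact}
Let $\alpha\ge\beta$. Put $\sigma h=h$ if $\alpha=\beta$, and $\sigma h=(h,D_-h)$ if $\alpha>\beta$. Then $\|\sigma h\|_1\le C\|D_+h\|_1$ on $V$. If $D_+h_j$ is bounded in $L^1$, then a subsequence of $\sigma h_j$ converges in $L^1$.
\end{lemma}

\begin{proof}
The kernel $t_+^{\alpha-1}$ differs from its translate by $\tau>0$ by at most $C\tau^\alpha$ in $L^1(\R)$. Its integral over any interval of length $\tau$ is also at most $C\tau^\alpha$, which controls the cut at $B$. Hence $\|h\|_1\le C\|D_+h\|_1$ and
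\[
\|h(\cdot+\tau)-h\|_{L^1(\R)}\le C\min(\tau^\alpha,1)\,\|D_+h\|_1 .
\]
The assertions about $h$ follow from the Kolmogorov--Riesz theorem. If $\alpha>\beta$, then $\min(\tau^\alpha,1)\tau^{-1-\beta}$ is integrable. The assertions about $D_-h$ then follow from \eqref{marchaud} and dominated convergence in $\tau$.
\end{proof}

A function $G(x,z)$ is \emph{Carath\'eodory} if it is measurable in $x$ and continuous in $z$. We shall often use the following fact, which we call \emph{localization}. Suppose that such a $G$ has an integrable majorant on each bounded set of $z$, and that $\int G(x,\chi(x))\,dx$ has the same value for all smooth compactly supported $\chi$. Then $G(x,\cdot)$ is constant for a.e.\ $x$. To see this, approximate $z1_F$ boundedly a.e., with $F$ measurable and $z$ rational.

\subsection{The least action}

Fix nonempty open sets $W_-\subset(a,A)$ and $W_+\subset(B,b)$. A memory is a function $\varphi\in C_c^\infty(W_-\cup W_+)$. As in \cite{KST}, the Caputo derivatives of a continuous $y$ are the Riemann--Liouville derivatives of $y-y(a)$ and $y-y(b)$. For $y=\varphi+h$ with $h\in V$, the pair of Caputo derivatives on $\Omega$ is $Dh+\cM\varphi$. Here $\cM\varphi=(f_\varphi,g_\varphi)$ and
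\[
f_\varphi(x)=-c_\alpha\int_{W_-}\frac{\varphi(t)\,dt}{(x-t)^{1+\alpha}},\qquad
g_\varphi(x)=-c_\beta\int_{W_+}\frac{\varphi(t)\,dt}{(t-x)^{1+\beta}} .
\]
We write $w=(u,v)$ and $z=(y,w)$.

\begin{definition}\label{lag}
A \emph{Lagrangian} is a Carath\'eodory function $L:\Omega\times\R^3\to\R$ that is bounded on bounded sets and satisfies
\[
L(x,y,w)\ge\Theta(|w|)
\]
for some convex nondecreasing $\Theta:[0,\infty)\to\R$ with $\Theta(t)/t\to\infty$. Its \emph{least action} is
\[
S_L(\varphi)=\inf_{h\in V}J^*(\varphi+h)=\inf_{h\in V}\int L(x,h,Dh+\cM\varphi)\,dx .
\]
\end{definition}

\begin{remark}
Other boundary values at $a$ and $b$ are covered by adding a fixed $C^1$ function to $y$, which only translates $L$. Also, the infimum is unchanged if $h$ is restricted to $C_c^\infty(\Omega)$. Indeed, Abel inversion and $h(B)=0$ show that the left derivative of $h\in V$ at $x>B$ is
\[
\frac{\sin\pi\alpha}{\pi}\int\Bigl(\frac{x-B}{B-t}\Bigr)^{1-\alpha}\frac{D_+h(t)}{x-t}\,dt,
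\]
and similarly on the other side. Both derivatives are thus bounded on the whole line. Contracting and mollifying $h$ therefore approximates $Th$ boundedly a.e.
\end{remark}

\begin{remark}
The two exterior equations of \cite[Theorem~3.1]{AT} are
\[
({}_xD_B^\alpha-{}_xD_A^\alpha)\,\partial_uL=0\ \text{ on }[a,A],\qquad
({}_AD_x^\beta-{}_BD_x^\beta)\,\partial_vL=0\ \text{ on }[B,b].
\]
Suppose that $L$ is $C^1$ and convex in $z$, and that $h$ attains $S_L(\varphi)$. The convex function $S_L$ is touched from above at $\varphi$ by $J^*(\cdot+h)$. Its derivative in a direction $\psi$ is therefore $\int(\partial_uL\,f_\psi+\partial_vL\,g_\psi)\,dx$. This is the integral of $\psi$ against the two left-hand sides above. They thus play the role of a Dirichlet-to-Neumann map.
\end{remark}

\begin{definition}
Two Lagrangians are \emph{equivalent} if there are $k\in V$ and $c\in L^\infty(\Omega)$, with $\int c\,dx=0$, such that
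\[
L_1(x,z)=L_2(x,z+Tk(x))+c(x)\qquad\text{for a.e. $x$ and all $z$.}
\]
\end{definition}

Equivalent Lagrangians have the same least action, since $h\mapsto h+k$ is a bijection of $V$.

The \emph{leading variable} $r$ is $u$ if $\alpha>\beta$, it is $v$ if $\alpha<\beta$, and it is $w$ if $\alpha=\beta$. We denote the remaining components of $z$ by $s$, and set
\begin{align*}
H(x,s,\rho)&=\sup_r\,[\rho\cdot r-L(x,z)],\\
L^c(x,z)&=\sup_\rho\,[\rho\cdot r-H(x,s,\rho)],\\
\Lambda(x,\xi)&=\sup_{y,w}\,[\xi\cdot w-L(x,y,w)],\qquad \xi=(p,q)\in\R^2 .
\end{align*}
Locally the first supremum can be taken over a compact set, so $H$ is Carath\'eodory. The function $L^c$ is the convex envelope of $L$ in $r$. It is both a supremum and an infimum of functions continuous in $z$, and it is again a Lagrangian. Finally, $\Lambda$ is measurable in $x$, convex in $\xi$, and bounded on bounded sets. Hence it is locally Lipschitz in $\xi$, uniformly in $x$.

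\begin{definition}
A Lagrangian $L$ is \emph{exceptional} if $\alpha=\beta$ and, for a.e.\ $x$, the function $L^c(x,y,w)$ does not depend on $y$.
\end{definition}

\section{Main results}\label{sec3}

The dependence of $S_L$ on $L$ is nonlinear, but the Legendre transform of $S_L$ turns out to be linear in $\Lambda$. We first extract what this transform says about $\Lambda$. We then use needle variations to recover the nonconvex part of $L^c$, which the transform does not see.

\subsection{The dual functional}

We call a triple $(h,Dh+\cM\varphi)$ \emph{attainable} if $h\in V$ and $\varphi$ is a memory. The next lemma is an elementary form of the density principle of \cite{DSV,Bucur,GSU}.

\begin{lemma}\label{dense}
{\rm(i)} Let $K$ be a compact interval, $W$ a nonempty open set on one side of $K$, and $\gamma>0$. The functions $x\mapsto\int_W\psi(t)|x-t|^{-\gamma}dt$, with $\psi\in C_c^\infty(W)$, are dense in $C(K)$.

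{\rm(ii)} Every $Z\in L^\infty(\Omega;\R^3)$ is the a.e.\ limit of a uniformly bounded sequence of attainable triples.
\end{lemma}

\begin{proof}
If a measure $\nu$ on $K$ annihilates these functions, then $\int_K|x-t|^{-\gamma}d\nu(x)$ vanishes on $W$. By analyticity it vanishes on a half-line. Its expansion at infinity shows that all moments of $\nu$ are zero, so $\nu=0$. This proves (i).

Let $Z=(y,w)$. Approximate $y$ by $h_j\in C_c^\infty(\Omega)$ and $w$ by $w_j\in C([A,B];\R^2)$, boundedly a.e. By (i) there are memories with $\|\cM\varphi_j-(w_j-Dh_j)\|_\infty<1/j$.
\end{proof}

Define the space of \emph{momenta}
\[
\cP=\bigl\{\xi_\mu=(-I_-^\alpha\mu,\ I_+^\beta\mu):\ \mu\in C[A,B]\bigr\},
\]
with norm $\|\mu\|_\infty$. It has three properties that we shall use.
\begin{itemize}
\item[(P1)] A function $w\in L^\infty(\Omega;\R^2)$ equals $Dh$ for some $h\in V$ if and only if $\int\xi\cdot w\,dx=0$ for all $\xi\in\cP$. Indeed, $\int\xi_\mu\cdot w\,dx=\int\mu\,(I_-^\beta v-I_+^\alpha u)\,dx$.
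\item[(P2)] Every $p\in C_c^\infty(\Omega)$ is the first component of a momentum, with $\mu=I_-^{1-\alpha}p'$. Every $q\in C_c^\infty(\Omega)$ is the second component of one, with $\mu=I_+^{1-\beta}q'$.
\item[(P3)] For each $x\in\Omega$, the map $\mu\mapsto\xi_\mu(x)$ is a bijection from the affine functions onto $\R^2$. Indeed, $\xi_\mu(x)=0$ forces $\mu$ to have two distinct zeros.
\end{itemize}

\begin{lemma}\label{dual}
For every $\xi\in\cP$,
\[
\sup_\varphi\Bigl[\int\xi\cdot\cM\varphi\,dx-S_L(\varphi)\Bigr]
=\sup_{(y,w)\in L^\infty}\int[\xi\cdot w-L(x,y,w)]\,dx=\int\Lambda(x,\xi(x))\,dx .
\]
\end{lemma}

\begin{proof}
By (P1), the first expression is the supremum of the middle integral over attainable triples. Lemma~\ref{dense} and dominated convergence give the first equality. For the second, take a dense sequence $z_1,z_2,\dots$ in $\R^3$, choose at each $x$ the best of $z_1,\dots,z_n$, and use monotone convergence.
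\end{proof}

\begin{lemma}\label{orders}
Let $L_1,L_2$ be Lagrangians, used with orders $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ in $(0,1)^2$. If $S_{L_1}=S_{L_2}$, then $\alpha_1=\alpha_2$ and $\beta_1=\beta_2$.
\end{lemma}

\begin{proof}
Take $p\in C_c^\infty(\Omega)$ with $\int p\,dx=1$, and consider memories supported in $W_-$. Write $f^1_\varphi,f^2_\varphi$ for their memory terms of orders $\alpha_1,\alpha_2$. By (P2) and Lemma~\ref{dual},
\[
\int pf^1_\varphi\,dx\le C+S_{L_2}(\varphi)\le C+\int L_2(x,0,f^2_\varphi,0)\,dx .
\]
The right-hand side is bounded when $\|f_\varphi^2\|_\infty\le1$. By the Hahn--Banach theorem, the left-hand side is the integral of $f^2_\varphi$ against a measure on $[A,B]$. Thus, for some measure $\nu$,
\[
\int p(x)(x-t)^{-1-\alpha_1}dx=\int_{[A,B]}(x-t)^{-1-\alpha_2}d\nu(x)
\]
for $t\in W_-$, and by analyticity for all $t<A$. As $t\to-\infty$, the left-hand side is asymptotic to $|t|^{-1-\alpha_1}$. The right-hand side is asymptotic to a nonzero multiple of $|t|^{-1-\alpha_2-n}$, where $n$ is the index of the first nonzero moment of $\nu$. So $\alpha_1-\alpha_2$ is an integer, and it must be zero. The same argument on $W_+$ gives $\beta_1=\beta_2$.
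\end{proof}

From now on we assume $\alpha\ge\beta$ in the proofs. The other case follows by reflecting the interval.

\subsection{Null Lagrangians of the dual problem}

If $S_{L_1}=S_{L_2}$, Lemma~\ref{dual} shows that $M=\Lambda_2-\Lambda_1$ satisfies
\begin{equation}\label{null}
\int M(x,\xi(x))\,dx=0\qquad\text{for all }\xi\in\cP .
\end{equation}

\begin{theorem}\label{nullthm}
Let $M(x,\xi)$ be measurable in $x$, bounded on bounded sets, and locally Lipschitz in $\xi$ uniformly in $x$. Assume \eqref{null}. If $\alpha\ne\beta$, then $M(x,\cdot)$ is affine for a.e.\ $x$. If $\alpha=\beta$, then $M(x,\cdot)$ is harmonic for a.e.\ $x$, after a fixed linear change of coordinates.
\end{theorem}

\begin{proof}
Let $\chi\in C_c^\infty(\Omega)$ and $\mu_n=n^\beta\chi\cos nx$. By \eqref{osc}, $\xi_{\mu_n}(x)=\chi(x)d(nx)+o(1)$ uniformly, where
\[
d(\vartheta)=
\begin{cases}
\bigl(0,\ \cos(\vartheta-\pi\beta/2)\bigr),&\alpha>\beta,\\
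\bigl(-\cos(\vartheta+\pi\alpha/2),\ \cos(\vartheta-\pi\alpha/2)\bigr),&\alpha=\beta .
\end{cases}
\]
Insert $\xi+\xi_{\mu_n}$ in \eqref{null} and let $n\to\infty$. Periodic averaging gives
\[
\int\int_0^{2\pi}M\bigl(x,\xi(x)+\chi(x)d(\vartheta)\bigr)\,d\vartheta\,dx=0 .
\]
Localize in $\chi$, for each $\xi=\xi_\mu$ with $\mu$ affine and with rational coefficients. By (P3) and continuity, for a.e.\ $x$,
\[
\frac1{2\pi}\int_0^{2\pi}M(x,\eta+t\,d(\vartheta))\,d\vartheta=M(x,\eta)\qquad(\eta\in\R^2,\ t\in\R).
\]
If $\alpha=\beta$, then $d(\vartheta)$ is the image of $(\cos\vartheta,\sin\vartheta)$ under a matrix of determinant $-\sin\pi\alpha\neq0$. The identity is then the mean value property, and the assertion follows.

Let $\alpha>\beta$. The identity says that $M(x,p,q)$, as a function of $q$ and a dummy variable, is harmonic in the plane. Hence
\[
M(x,p,q)=m_0(x,p)+m_1(x,p)\,q,
\]
with $m_0,m_1$ Carath\'eodory and bounded on bounded sets. Put $m(x,p)=m_1(x,p)-m_1(x,0)$. Let $p_1,p_2\in C_c^\infty(\Omega)$ have disjoint supports, and let $\xi_i=\xi_{\mu_i}=(p_i,q_i)$ be the momenta given by (P2). The alternating sum of \eqref{null} at $\xi_1+\xi_2$, $\xi_1$, $\xi_2$ and $0$ is
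\begin{equation}\label{mixed}
\int m(x,p_1)\,q_2\,dx+\int m(x,p_2)\,q_1\,dx=0 .
\end{equation}

Fix $p_2$ and take $p_1(x)=P((x-A)/\varepsilon)$, where $P\in C_c^\infty(0,1)$ is nonnegative and not zero. The first integral in \eqref{mixed} is $O(\varepsilon)$. By scaling, $\mu_1(x)=\varepsilon^{-\alpha}\mu_P((x-A)/\varepsilon)$, where $\mu_P$ is a fixed continuous function on $[0,\infty)$ that vanishes beyond $1$. Moreover,
\[
\int_0^1\mu_P\,dt=-\frac1{\Gamma(1-\alpha)}\int_0^1P(t)\,t^{-\alpha}dt\ne0 .
\]
Thus $\varepsilon^{\alpha-1}q_1$ tends to a nonzero multiple of $(x-A)^{\beta-1}$, uniformly on the support of $p_2$. Multiplying \eqref{mixed} by $\varepsilon^{\alpha-1}$ and letting $\varepsilon\to0$, we obtain
\[
\int m(x,p_2(x))\,(x-A)^{\beta-1}dx=0 .
\]
By localization $m=0$, so $m_1=m_1(x)$.

Now \eqref{null} shows that $\int m_0(x,p)\,dx=-\int m_1q\,dx$ is linear in $p\in C_c^\infty(\Omega)$. Localization, applied to $m_0(x,p_1+p_2)-m_0(x,p_1)-m_0(x,p_2)$, shows that $m_0(x,\cdot)$ is affine for a.e.\ $x$.
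\end{proof}

In both cases $M(x,\cdot)$ is $C^1$ for a.e.\ $x$, with a locally bounded gradient. We may therefore differentiate \eqref{null}, and we get $\int\nabla M(x,\xi)\cdot\eta\,dx=0$ for all $\xi,\eta\in\cP$. By (P1), each $\xi\in\cP$ determines $k_\xi\in V$ with
\begin{equation}\label{k}
Dk_\xi=\nabla M(\cdot,\xi),\qquad
k_\xi=I_+^\alpha[\partial_pM(\cdot,\xi)]=I_-^\beta[\partial_qM(\cdot,\xi)] .
\end{equation}
For each fixed $x$, the value $k_\xi(x)$ is continuous in $\xi\in\cP$, by dominated convergence.

\subsection{Necessary conditions for equality of least actions}

Call $\xi\in\cP$ \emph{regular} if $\Lambda_1(x,\cdot)$ is differentiable at $\xi(x)$ for a.e.\ $x$. Convex functions are differentiable almost everywhere. By (P3) and Fubini's theorem, $\xi_{\mu+\ell}$ is therefore regular for every $\mu$ and almost every affine $\ell$. In particular, regular momenta are dense in $\cP$.

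\begin{lemma}\label{needle}
Assume $S_{L_1}=S_{L_2}$. Let $\xi$ be regular, let $k=k_\xi$, and put
\begin{align*}
E_1(x,z)&=L_1(x,z)-\xi(x)\cdot w+\Lambda_1(x,\xi(x)),\\
E_2(x,z)&=L_2(x,z+Tk(x))-\xi(x)\cdot(w+Dk(x))+\Lambda_2(x,\xi(x)).
\end{align*}
Let $e_i(x,s)=\inf_rE_i(x,z)$. Then $e_1(x,\cdot)=e_2(x,\cdot)$ for a.e.\ $x$.
\end{lemma}

\begin{proof}
The functions $E_i$ and $e_i$ are nonnegative and Carath\'eodory. We use three facts, which are symmetric in the two indices.

(a) The infimum of $\int E_i(x,Z)\,dx$ over bounded measurable $Z$ is zero. This is Lemma~\ref{dual}.

(b) For every attainable $Z$,
\[
\inf_{h\in V}\int E_1(x,Z+Th)\,dx=\inf_{h\in V}\int E_2(x,Z+Th)\,dx .
\]
Indeed, if $\varphi$ is the memory of $Z$, then by (P1) the two sides are $S_{L_i}(\varphi)-\int\xi\cdot\cM\varphi\,dx+\int\Lambda_i(x,\xi)\,dx$ for $i=1,2$.

(c) Let $w_0=\nabla\Lambda_1(\cdot,\xi)$. There is a finite nondecreasing function $\omega$, with $\omega(0+)=0$, such that for all bounded measurable $(y,w)$ and $i=1,2$,
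\[
\|w-w_0\|_1\le\omega\Bigl(\int E_i(x,y,w)\,dx\Bigr).
\]
To prove (c), note that for all $\eta\in\R^2$,
\[
\Lambda_1(x,\eta)\ge\Lambda_1(x,\xi(x))+(\eta-\xi(x))\cdot w-E_1(x,y,w).
\]
If $E_1(x,y_j,w_j)\to0$, then $w_j$ is bounded and its limit points are subgradients of $\Lambda_1(x,\cdot)$ at $\xi(x)$. So $w_j\to w_0(x)$ wherever the gradient exists. For $E_2$ the same argument gives $w_j+Dk\to\nabla\Lambda_2(x,\xi(x))$, and this limit is $w_0+Dk$ by \eqref{k}. Finally, $E_i$ is bounded below by a superlinear function of $|w|$. A bound on $\int E_i\,dx$ thus gives a bound on $\|w\|_1$ and uniform integrability. Vitali's theorem, applied along subsequences, proves (c).

Fix a measurable set $F\subset\Omega$, a point $z=(s,r)$, and $\theta\in(0,1)$. By (a), choose a bounded $Z_0$ with $\int E_1(x,Z_0)\,dx<\theta^2$. Let
\[
N_j=\{x\in F:\ jx-\lfloor jx\rfloor<\theta\},
\]
so that $1_{N_j}\to\theta1_F$ weakly$^*$. Let $Z_j$ equal $z$ on $N_j$ and $Z_0$ elsewhere. Lemma~\ref{dense} gives attainable triples $\widetilde Z_j$ with
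\[
\|\widetilde Z_j-Z_j\|_1\to0,\qquad
\int E_1(x,\widetilde Z_j)\,dx-\int E_1(x,Z_j)\,dx\to0 .
\]
By (b), there are $h_j\in V$ such that, as $j\to\infty$,
\begin{equation}\label{upper}
\int E_2(x,\widetilde Z_j+Th_j)\,dx\le\int E_1(x,\widetilde Z_j)\,dx+\frac1j
\le\theta\int_FE_1(x,z)\,dx+\theta^2+o(1).
\end{equation}

Apply (c) to both $\widetilde Z_j$ and $\widetilde Z_j+Th_j$. It gives $\|Dh_j\|_1\le2\omega(C\theta)$ for large $j$, with $C$ independent of $\theta$. By Lemma~\ref{compact}, a subsequence of $\sigma h_j$ converges in $L^1$ to some $\sigma_\theta$, and $\|\sigma_\theta\|_1\to0$ as $\theta\to0$.

On $N_j$, the $s$-component of $\widetilde Z_j+Th_j$ agrees with a function that tends to $s+\sigma_\theta$ in $L^1(\Omega)$. In the first integral of \eqref{upper}, discard the complement of $N_j$ and replace $E_2$ by $\min(e_2,R)$, where $R>0$. Letting $j\to\infty$ and dividing by $\theta$, we get
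\[
\int_F\min\{e_2(x,s+\sigma_\theta(x)),R\}\,dx\le\int_FE_1(x,z)\,dx+\theta .
\]
Let $\theta\to0$ and then $R\to\infty$. Since $F$ is arbitrary, $e_2(x,s)\le E_1(x,z)$ a.e. Using all rational $z$ and continuity, we conclude that $e_2\le e_1$. The reverse inequality follows by exchanging the indices.
\end{proof}

We can now prove our principal result.

\begin{theorem}\label{main}
Let $L_1,L_2$ be Lagrangians in the sense of Definition~\ref{lag}, each with its own pair of orders in $(0,1)$. Suppose that
\[
S_{L_1}(\varphi)=S_{L_2}(\varphi)\qquad\text{for all }\varphi\in C_c^\infty(W_-\cup W_+).
\]
Then the two pairs of orders coincide. If $L_1$ is not exceptional, then $L_1^c$ and $L_2^c$ are equivalent.
\end{theorem}

\begin{proof}
The orders coincide by Lemma~\ref{orders}. Let $M=\Lambda_2-\Lambda_1$, let $c=M(\cdot,0)$, and let $k=k_0$. Then $c$ is bounded, and $\int c\,dx=0$ by \eqref{null}. Choose a countable dense set of regular momenta. Let $\Omega_0\subset\Omega$ be a set of full measure on which the conclusion of Lemma~\ref{needle} holds for all of them.

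\emph{Distinct orders.} Let $\alpha>\beta$. By Theorem~\ref{nullthm} and \eqref{k}, we have $k_\xi=k$ for every $\xi$, and
\begin{equation}\label{affine}
M(x,\eta)=c(x)+\eta\cdot Dk(x)\qquad\text{for a.e. $x$ and all }\eta\in\R^2 .
\end{equation}
The equality $e_1=e_2$ becomes
\[
H_2(x,s+\sigma k(x),p)=H_1(x,s,p)+c(x)+p\,D_+k(x),
\]
where $p$ is the first component of $\xi(x)$. By (P3) these values of $p$ are dense, so the equality holds for all $p\in\R$. Its Legendre transform in $p$ is
\begin{equation}\label{concl}
L_1^c(x,z)=L_2^c(x,z+Tk(x))+c(x).
\end{equation}

\emph{Equal orders.} Now the equality $e_1=e_2$ reads
\begin{equation}\label{HH}
H_2\bigl(x,y+k_\xi(x),\xi(x)\bigr)=H_1\bigl(x,y,\xi(x)\bigr)+M(x,\xi(x)).
\end{equation}
By continuity it holds for all $x\in\Omega_0$, all $y\in\R$ and all $\xi\in\cP$. We must show that $k_\xi$ does not depend on $\xi$.

Since $L_1$ is not exceptional, there are $x_0\in\Omega_0$ and $\eta_0\in\R^2$ such that $H_1(x_0,\cdot,\eta_0)$ is not constant. The periods of this continuous function form a discrete subgroup of $\R$. Let
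\[
\mathcal A=\{\xi\in\cP:\ \xi(x_0)=\eta_0\}.
\]
By \eqref{HH}, any two values of $k_\xi(x_0)$ with $\xi\in\mathcal A$ differ by a period. Since $\mathcal A$ is connected, $k_\xi(x_0)$ has a single value $\kappa$ on $\mathcal A$.

Take $P,Q\in C_c^\infty(\Omega)$ with $(P,Q)(x_0)=\eta_0$, and let
\[
\mu=I_+^{1-\beta}Q'+\psi,\qquad\psi\in C_c^\infty(x_0,B).
\]
The second component of $\xi_\mu$ equals $Q$ on $[A,x_0]$. By Lemma~\ref{dense}(i), with $\gamma=1-\alpha$, we can choose $\psi$ so that the first component is as close to $P$ as we wish, uniformly on $[A,x_0]$. Adding to $\psi$ a small multiple of a fixed nonnegative bump makes it equal to $P$ at $x_0$. Then $\xi_\mu\in\mathcal A$. Passing to the limit in \eqref{k}, we obtain
\[
\frac1{\Gamma(\alpha)}\int_A^{x_0}(x_0-t)^{\alpha-1}\partial_pM(t,P(t),Q(t))\,dt=\kappa .
\]
The condition $(P,Q)(x_0)=\eta_0$ can be removed by bounded a.e.\ approximation. By localization, $\partial_pM(t,\cdot)$ is constant for a.e.\ $t<x_0$. Hence, by \eqref{k}, $k_\xi=k$ on $(A,x_0)$ for \emph{every} $\xi\in\cP$.

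The reflected argument uses $k_\xi=I_-^\beta[\partial_qM(\cdot,\xi)]$ and gives $k_\xi=k$ on $(x_0,B)$. Thus $\nabla M(\cdot,\xi)=Dk$ a.e.\ for each $\xi\in\cP$, and \eqref{affine} follows from (P3). Identity \eqref{HH} now says that
\[
H_2(x,y+k(x),\eta)=H_1(x,y,\eta)+c(x)+\eta\cdot Dk(x)
\]
for a.e.\ $x$ and all $y,\eta$. Its Legendre transform in $\eta$ is \eqref{concl}.
\end{proof}

\begin{example}
Consider Lagrangians of the form
\[
L=\tfrac12\bigl(c_1(x)u^2+c_2(x)v^2\bigr)-U(x,y),\qquad U(x,0)=0,
\]
with $c_1,c_2$ measurable and bounded between positive constants, and $U$ bounded above. A pendulum potential is admissible. If two such Lagrangians are equivalent, the terms linear in $u$ give $D_+k=0$. Hence $k=0$, and then $c=0$. So if $\alpha\ne\beta$, or if $U(x,\cdot)\not\equiv0$ on a set of positive measure, the least action determines $\alpha,\beta,c_1,c_2$ and $U$ within this class.
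\end{example}

\subsection{Sufficient conditions for equality of least actions}

The converse follows from the classical relaxation by rapid oscillations (cf.\ \cite{ET}).

\begin{theorem}\label{iff}
Let $L_1,L_2$ be Lagrangians with the same orders.

{\rm(i)} If $\alpha\ne\beta$, then $S_{L_1}=S_{L_2}$ if and only if $L_1^c$ and $L_2^c$ are equivalent.

{\rm(ii)} Suppose that $\alpha=\beta$, that both Lagrangians are convex in $(u,v)$, and that $L_1$ is not exceptional. Then $S_{L_1}=S_{L_2}$ if and only if $L_1$ and $L_2$ are equivalent.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{main}, it remains to prove that $S_L=S_{L^c}$ when $\alpha>\beta$. Clearly $S_{L^c}\le S_L$. Let $Z=(y,u,v)$ be attainable and let $\varepsilon>0$. For each $x$, the value $L^c(x,Z(x))$ is the infimum of
\[
\lambda L(x,y,u+d_1,v)+(1-\lambda)L(x,y,u+d_2,v)
\]
over rational $\lambda\in[0,1]$, $d_1$, $d_2$ with $\lambda d_1+(1-\lambda)d_2=0$. Apart from a set of arbitrarily small measure, we can split $\Omega$ into finitely many measurable sets, contained in a compact $K\subset\Omega$, on each of which one such choice is nearly optimal. On each set let $\delta_j$ alternate between $d_1$ and $d_2$, with period $1/j$ and proportions $\lambda$ and $1-\lambda$. Put $\delta_j=0$ elsewhere. In this way we obtain a bounded sequence with $\delta_j\to0$ weakly$^*$ and
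\[
\limsup_j\int L(x,y,u+\delta_j,v)\,dx\le\int L^c(x,Z)\,dx+\varepsilon .
\]

The functions $F_j=I_+^\alpha\delta_j$ tend to zero pointwise and are bounded in the H\"older norm of exponent $\alpha$. Hence they tend to zero in every H\"older norm of smaller exponent. Let $h_j=\chi F_j$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ on $K$. By \eqref{marchaud} and \eqref{product}, $h_j\in V$ and
\[
Th_j-(0,\delta_j,0)\to0\qquad\text{uniformly.}
\]
Dominated convergence gives $\limsup_j\int L(x,Z+Th_j)\,dx\le\int L^c(x,Z)\,dx+\varepsilon$. Thus $S_L\le S_{L^c}$.
\end{proof}

\begin{example}
Let $\alpha>\beta$. Replacing the double well by its convex envelope does not change the least action of $(u^2-1)^2+v^2$. It does change the least action of $u^2+(v^2-1)^2$.
\end{example}

\subsection{The exceptional case}

The next result shows that the exception in Theorem~\ref{main} is needed for every common order.

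\begin{theorem}\label{exc}
Let $\alpha=\beta\in(0,1)$. There is an infinite-dimensional family of pairwise inequivalent Lagrangians that have the same least action as $(u^2+v^2)/2$. Each of them is a positive definite quadratic form in $(u,v)$ with coefficients continuous on $[A,B]$.
\end{theorem}

\begin{proof}
We may take $\Omega=(-1,1)$. We first show that the orthogonal complement of $\cP$ in $L^2(\Omega;\R^2)$ is the closure of $D(V)$. One inclusion is (P1). Conversely, let $(u,v)$ be orthogonal to $\cP$. Then $I_+^\alpha u=I_-^\alpha v=:h$, and we extend $h$ by zero. Let $\chi$ be smooth, equal to $1$ near $-1$ and to $0$ near $1$. By \eqref{product}, the left derivative of $\chi h$ is square integrable on $\Omega$. To the right of the support of $\chi h$ it is smooth, and it is $O(x^{-1-\alpha})$ at infinity. Hence $\chi h$ lies in the Sobolev space $H^\alpha(\R)$. By reflection, so does $(1-\chi)h$. Translating these two functions inwards and mollifying, we approximate $h$ in $H^\alpha(\R)$ by $h_j\in C_c^\infty(\Omega)$. Then $Dh_j\to(u,v)$ in $L^2$.

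For a positive definite quadratic $L(x,w)$ with continuous coefficients, the projection theorem in Hilbert space now gives
\begin{equation}\label{proj}
S_L(\varphi)=\sup_{\xi\in\cP}\int[\xi\cdot\cM\varphi-\Lambda(x,\xi)]\,dx .
\end{equation}

Given $\xi_\mu=(p,q)$, define, with the principal branch of the power,
\[
\Phi(\zeta)=\frac1{\Gamma(\alpha)}\int\Bigl(\frac{\zeta-1}{\zeta-t}\Bigr)^{1-\alpha}\mu(t)\,dt,\qquad\zeta\in\mathbb C\setminus[-1,1].
\]
This function is bounded and holomorphic, satisfies $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$, and has boundary values
\[
\Phi(x+i0)=-(1-x)^{1-\alpha}\bigl(p(x)+e^{-i\pi\alpha}q(x)\bigr).
\]
Let $G(\zeta)=\zeta-\sqrt{\zeta^2-1}$ be the branch that vanishes at infinity, so that $G(x+i0)=e^{-i\arccos x}$. For $j\ge2$ we have $G^j\Phi^2=O(|\zeta|^{-2})$, so its integral around $[-1,1]$ is zero. Collapsing the contour onto the segment shows that
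\[
M_j(x,p,q)=(1-x)^{2-2\alpha}\operatorname{Im}\bigl[e^{-ij\arccos x}(p+e^{-i\pi\alpha}q)^2\bigr]
\]
satisfies \eqref{null}. Setting $q=0$ shows that the $M_j$ are linearly independent.

If $\sum|t_j|$ is small, the quadratic form
\[
\Lambda=\tfrac12(p^2+q^2)+\sum_{j\ge2}t_jM_j
\]
is uniformly positive definite. By \eqref{proj}, its Legendre transform $L$ has the same least action as $(u^2+v^2)/2$. Equivalence preserves the Hessian of a quadratic Lagrangian, so different sequences $(t_j)$ give inequivalent Lagrangians.
\end{proof}

\subsection{An extension}

We finish with functionals that contain only the left derivative, so that only the past matters. Let $L(x,y,u)$ be Carath\'eodory and bounded on bounded sets, and now require superlinearity in $y$ as well:
\begin{equation}\label{conf}
L(x,y,u)\ge\Theta(|(y,u)|).
\end{equation}
We leave the right endpoint free. Put $V^+=I_+^\alpha(L^\infty)$ and
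\[
S_L^+(\varphi)=\inf_{h\in V^+}\int L(x,h,D_+h+f_\varphi)\,dx,\qquad\varphi\in C_c^\infty(W_-).
\]
Let $L^c$ be the convex envelope of $L$ in $u$.

\begin{theorem}
Let $L_1,L_2$ be as above, each with its own order in $(0,1)$. Then $S^+_{L_1}=S^+_{L_2}$ if and only if the orders coincide and there are $k\in V^+$ and $c\in L^\infty$, with $\int c\,dx=0$, such that
\[
L_1^c(x,y,u)=L_2^c(x,y+k(x),u+D_+k(x))+c(x)
\]
for a.e.\ $x$ and all $y,u$.
\end{theorem}

\begin{proof}
We apply the arguments for $\alpha>\beta$ with $\beta=0$ and $I_\pm^0$ the identity. Rename the state variable $v$, so that $z=w=(u,v)$ and $s=v$. Set
\[
V=V^+,\qquad Th=Dh=(D_+h,h),\qquad\sigma h=h,\qquad\cM\varphi=(f_\varphi,0).
\]
Then \eqref{conf} is the growth condition of Definition~\ref{lag}. Lemma~\ref{dense}(ii) remains valid, since $h_j$ approximates $v$ and $f_{\varphi_j}$ then corrects $u$. Properties (P1)--(P3) and Lemmas~\ref{compact}, \ref{dual} and \ref{orders} hold with the same proofs.

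In Theorem~\ref{nullthm}, only the deduction of $m=0$ from \eqref{mixed} changes. Here $q_i=I_-^{1-\alpha}p_i'$. Fix $x_1\in\Omega$. Take $p_1\in C_c^\infty(A,x_1)$ and a nonzero nonnegative $p_2\in C_c^\infty(x_1,B)$. Then $q_1=0$ on the support of $p_2$, while
\[
q_2(x)=c_\alpha\int_{x_1}^B p_2(t)(t-x)^{-1-\alpha}dt>0\qquad(x<x_1).
\]
So \eqref{mixed} reduces to $\int m(x,p_1)q_2\,dx=0$. Localization gives $m=0$ on $(A,x_1)$, and $x_1$ is arbitrary.

Lemma~\ref{needle} and the first case of Theorem~\ref{main} now give necessity. Sufficiency follows as in Theorem~\ref{iff}, with $h_j=I_+^\alpha\delta_j$.
\end{proof}

\begin{remark}
Superlinearity in $u$ alone would not be enough here. Every Lagrangian $c_1(x)u^2$ with $c_1>0$ has $S_L^+=0$, as the choice $h=-I_+^\alpha f_\varphi$ shows. By Theorem~\ref{main}, adding the term $v^2$, with a right derivative of any order $\beta\neq\alpha$ in $(0,1)$, makes a coefficient $c_1$ bounded between positive constants recoverable.
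\end{remark}

\end{document}
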